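\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{de}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\ind}[1]{\mathbb{I}(#1)}
\newcommand{\Zd}{\mathbb{Z}^d}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\title{On the Extremal Index of Stationary Max-Stable\\ Random Fields on $\Zd$: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X(t),t\in\Zd$ be a stationary max-stable random field with unit Fr\'echet marginals. A theorem of Hashorva gives seven formulas for its extremal index $\theta_X$, characterises the case $\theta_X=1$, and shows that, almost surely, the tail field is summable exactly when it has finitely many exceedances. We prove the whole theorem by inserting four test functions into one summation identity. The proof is self-contained. It needs no ergodic theory, no splitting into dissipative and conservative parts, and no cluster representation.
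\end{abstract}

\noindent\textbf{MSC:} Primary 60G70; secondary 60G60.\\
\textbf{Keywords:} max-stable random fields, extremal index, Pickands constants, tail field, anchoring maps.

\section{Introduction}
Dieker and Mikosch \cite{DM} observed that the extremal index of a stationary Brown--Resnick random field (rf) is a Pickands constant, and \cite{H18} carried this over to general stationary max-stable rf's. Known expressions for such constants include the reciprocal sojourn time of Berman \cite{Ber}, the ratio of Dieker and Yakir \cite{DY}, and probabilities defined by the tail process \cite{BS,BP}. The main theorem of Hashorva \cite[Thm 3.6]{H} shows that on $\Zd$ all of them agree. Our purpose is to simplify its proof.

Throughout, $X$ is a stationary max-stable rf with unit Fr\'echet marginals, given by its de Haan representation \cite{dH}
\[
X(t)=\max_{i\ge1}Z_i(t)/\Gamma_i,\qquad t\in\Zd .
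\]
Here the $\Gamma_i$ are the points of a unit rate Poisson process on $(0,\infty)$. The $Z_i$ are independent of these points and are independent copies of a spectral rf $Z\ge0$ with $\E{Z(t)}=1$ for all $t$. For finite non-empty $K\subset\Zd$ and positive $x_t$, the Poisson void probability gives
\begin{equation}\label{fidi}
-\ln\pk{X(t)\le x_t,\ t\in K}=\E{\max_{t\in K}Z(t)/x_t}.
\end{equation}
Thus $\pk{\max_{t\in[0,n]^d\cap\Zd}X(t)\le n^dx}\to e^{-\theta_X/x}$ for $x>0$, where the extremal index is
\begin{equation}\label{theta}
\theta_X=\lim_{n\to\infty}n^{-d}\,\E{\max_{t\in[0,n]^d\cap\Zd}Z(t)}.
\end{equation}
The existence of this limit will come out of our proof.

The proof in \cite{H} first discards the non-summable paths of $Z$ by means of the theory of conservative flows \cite{Sam,RS,DK}. It also imports the equivalence of summability and decay at infinity. The formulas are then linked one after another through three shift identities.

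The shortest alternative that we know must be assembled from several papers. Soulier \cite[Lem 2.5]{Sou} proves the reciprocal sojourn formula directly, on the real line. Planini\'c and Soulier \cite{PS} treat tail processes on $\mathbb Z$ that vanish at infinity. They represent the tail measure through the first maximum (Thm 3.1) and obtain summability by transferring null sets (Lem 2.5, Cor 3.2 and 3.3). Three further time-change computations give the formulas (Prop 3.6, Lem 3.7, Ex 3.9). General anchoring maps on $\Zd$ are covered in \cite{BP,Pla}, again for tail fields that vanish at infinity. For the full theorem one must, in addition, isolate the part of the tail measure to which these arguments apply. Extensions to other index sets are found in \cite{Last,H22}. Recently, \cite{H27} treated reciprocal sojourn formulas on amenable unimodular groups, and \cite[Sec 5]{G27} derived two representations of Gaussian Pickands constants from one averaging identity.

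This suggests two questions.

\smallskip\noindent
\textbf{Question 1:} Can one see directly that non-summable paths contribute nothing to $\theta_X$?

\noindent
\textbf{Question 2:} Can the same computation deliver all the formulas?
\smallskip

Both answers are positive. We use the inversion formula of Palm calculus, written as an integral over the levels that $Z$ exceeds a finite, non-zero number of times. In this form it holds for every $X$ as above, before anything is known about summability. For a scale-invariant test function the integrand is constant, so only the length of the set of levels matters. That length is at most $\sup_t Z(t)$, which answers Question 1. It equals $\sup_t Z(t)$ on summable paths, which gives the Dieker--Yakir formula. The tools are known, and our contribution is this shorter way of using them; see Remark \ref{credit}.

Section 2 states the identity and Section 3 the theorem. All proofs are in Section 4. They use nothing about max-stable rf's beyond \eqref{fidi}.

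\section{Preliminaries}
Equip $E=[0,\infty)^{\Zd}$ with the product $\sigma$-field. For $f\in E$, $t\in\Zd$ and $K\subset\Zd$ put $B^tf=f(\cdot-t)$ and
\[
\cM(f)=\sup_{s\in\Zd}f(s),\qquad \cS(f)=\sum_{s\in\Zd}f(s),\qquad
\cB_K(f)=\sum_{s\in K}\ind{f(s)>1},\qquad \cB=\cB_{\Zd}.
\]
\emph{A ratio whose denominator is $0$ or $\infty$ is taken to be $0$.} A map $F$ on $E$ is $0$-homogeneous if $F(cf)=F(f)$ for all $c>0$. The spectral tail rf $\Theta$ and the tail rf $Y$ are defined by
\begin{equation}\label{tilt}
\pk{\Theta\in A}=\E{Z(0)\,\ind{Z/Z(0)\in A}},\qquad Y=R\,\Theta,
\end{equation}
where $R$ is independent of $\Theta$ and unit Pareto, that is, $1/R$ is uniform on $(0,1)$. In particular, $\Theta(0)=1$ and $Y(0)>1$ almost surely.

For non-empty $K\subset\Zd$ define the random set of levels
\[
U_K=\{u>0:\ 0<\cB_K(Z/u)<\infty\},\qquad U=U_{\Zd}.
\]
A summable family has only finitely many terms above any positive level. Therefore
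\begin{equation}\label{levels}
U_K\subset\Bigl(0,\ \sup_{t\in K}Z(t)\Bigr),\quad\text{with equality if }\sum_{t\in K}Z(t)<\infty .
\end{equation}

\begin{lem}\label{key}
For all measurable $F,G:E\to[0,\infty)$, all $t\in\Zd$ and all non-empty $K\subset\Zd$, finite or infinite,
\begin{align}
\E{F(B^tY)}&=\E{\int_0^{Z(t)}F(Z/u)\,du},\label{site}\\
\E{\sum_{t\in K}\frac{G(B^tY)}{\cB_{K-t}(Y)}}&=\E{\int_{U_K}G(Z/u)\,du}.\label{sum}
\end{align}
\end{lem}

\begin{remark}
Identity \eqref{site} expresses the familiar shift invariance of the tail measure, see e.g.\ \cite{PS}. We prove it by a calculation like the one behind \cite[Lem 2.1]{H}. Identity \eqref{sum} is a case of Mecke's inversion formula \cite{Mec}. Its role for tail fields is developed in \cite{Pla} and \cite[Eq.\ (2.7), Rem 4.2]{Last}.
\end{remark}

\section{Formulas for the extremal index}
Anchoring maps were introduced in \cite{BP}. We use the variant of \cite{H}.

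\begin{de}
A measurable map $\cI:E\to\Zd\cup\{\infty\}$ is \emph{anchoring} if, whenever $\cI(f)=j\in\Zd$,

$i)$ $f(j)\ge\min(f(0),1)$;

$ii)$ $\cI(B^tf)=j+t$ for all $t\in\Zd$.
\end{de}

As in \cite{H}, we require that
\begin{equation}\label{fin}
\cI(Y)\in\Zd\quad\text{almost surely on }\{\cS(Y)<\infty\}.
\end{equation}

\noindent\textbf{Example.} Fix a translation-invariant total order on $\Zd$. The first maximum and the first exceedance are
\begin{align*}
\cI_{fm}(f)&=\min\{j:f(j)=\cM(f)\}&&\text{if }\cS(f)<\infty\text{ and }\cM(f)>0,\\
\cI_{fe}(f)&=\min\{j:f(j)>1\}&&\text{if }\cS(f)<\infty\text{ and }\cM(f)>1,
\end{align*}
with value $\infty$ otherwise. Each minimum runs over a finite non-empty set that moves with $f$ under shifts. So both maps are anchoring and satisfy \eqref{fin}. Moreover, $\cI_{fm}$ is $0$-homogeneous.

\begin{theo}[{\cite[Thm 3.6]{H}}]\label{main}
Let $X(t),t\in\Zd$ be a stationary max-stable rf with unit Fr\'echet marginals and spectral rf $Z$. Let $\cI$ be an anchoring map satisfying \eqref{fin}. Then the limit \eqref{theta} exists, and
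\begin{align}
\theta_X&=\E{\frac1{\cB(Y)}}\label{berman}\\
&=\E{Z(0)\frac{\cM(Z)}{\cS(Z)}}=\E{\frac{\cM(\Theta)}{\cS(\Theta)}}\label{ratio}\\
&=\pk{\cI(Y)=0,\ \cS(Y)<\infty}\label{anchorY}\\
&=\pk{\cI_{fe}(Y)=0}=\pk{\cI_{fm}(\Theta)=0}.\label{first}
\end{align}
If $\cI$ is also $0$-homogeneous, then
\begin{equation}\label{anchorT}
\theta_X=\pk{\cI(\Theta)=0,\ \cS(\Theta)<\infty}.
\end{equation}
Furthermore,
\begin{equation}\label{events}
\{\cB(Y)<\infty\}=\{\cS(Y)<\infty\}\quad\text{almost surely},
\end{equation}
and $\theta_X=1$ if and only if $\Theta(t)=0$ almost surely for every $t\ne0$.
\end{theo}

The statement in \cite{H} assumes $\pk{\cS(\Theta)<\infty}>0$, and the opposite case is settled there separately by ergodic theory. We do not need to distinguish the two cases. The criterion for $\theta_X=0$, which is an input to that proof, becomes a consequence.

\begin{korr}\label{zero}
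For $X$ as in Theorem \ref{main}, the following are equivalent: $\theta_X=0$; $\cS(\Theta)=\infty$ almost surely; $\cS(Z)\in\{0,\infty\}$ almost surely.
\end{korr}

\begin{remark}\label{credit}
$i)$ The proof consists of the following substitutions in \eqref{sum}.
\begin{center}
\begin{tabular}{clll}
Step & $K$ & $G(f)$ & Conclusion\\ \hline
1 & $[0,n]^d\cap\Zd$ & $1$ & \eqref{berman}\\
2 & $\Zd$ & $f(0)/\cM(f)$ & \eqref{events}\\
3 & $\Zd$ & $f(0)/\cS(f)$ & \eqref{ratio} and the case $\theta_X=1$\\
4 & $\Zd$ & $\ind{\cI(f)=0,\ f(0)>1}$ & \eqref{anchorY}--\eqref{anchorT}
\end{tabular}
\end{center}

\noindent
$ii)$ Step 1 is the argument of \cite[Lem 2.5]{Sou}, which \cite{H} also invokes. Step 4 is the usual count of one anchor per cluster, as in \cite[Ex 3.9]{PS} and \cite{BP,Pla,H}.

\noindent
$iii)$ The saving is in Steps 2 and 3. The idea of deducing summability from a total mass equal to one is in \cite[Eq.\ (3.4)]{PS}. The idea of weighting by $1/\cB(Y)$ instead of conditioning on an anchor is in \cite{Sou}; see also \cite[Thm 3.7]{H22}. We combine them in the single bound \eqref{bound}, which holds under the law of $Y$ itself and without any decay assumption. Consequently there is no representation of the tail measure to construct, no null set to transfer and no conservative part to remove. An order on $\Zd$ is needed only for the two special cases \eqref{first}.
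\end{remark}

\section{Proofs}
\noindent\textsc{Proof of Lemma \ref{key}:}
Since $\E{Z(t)}=1$, the right side of \eqref{site} is the integral of $F$ with respect to a probability measure $\mu_t$ on $E$. The substitution $u=vZ(0)$ and \eqref{tilt} give
\[
\int F\,d\mu_0=\int_0^1\E{F(\Theta/v)}\,dv=\E{F(Y)},
\]
so $\mu_0$ is the law of $Y$. Let $J\subset\Zd$ be finite and non-empty, let $x_s>0$ for $s\in J$, and put $V_t=\max_{s\in J}Z(t+s)/x_s$. Then
\[
\mu_t\{f:\ f(t+s)\le x_s,\ s\in J\}=\E{(Z(t)-V_t)_+}=\E{\max(Z(t),V_t)}-\E{V_t}.
\]
By \eqref{fidi} and the stationarity of $X$, neither term on the right depends on $t$. Hence $B^{-t}f$ has under $\mu_t$ the finite-dimensional distributions of $Y$. This is \eqref{site}.

Now take $F=G/\cB_K$ in \eqref{site} and sum over $t\in K$, using Tonelli's theorem. On the left, $\cB_K(B^tY)=\cB_{K-t}(Y)$. On the right, exactly $\cB_K(Z/u)$ sites $t\in K$ satisfy $u<Z(t)$, so that
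\[
\sum_{t\in K}\ind{u<Z(t)}\frac{G(Z/u)}{\cB_K(Z/u)}=G(Z/u)\,\ind{u\in U_K}.
\]
This proves \eqref{sum}.\hfill$\Box$

\bigskip
\noindent\textsc{Proof of Theorem \ref{main}:}

\smallskip\noindent
\emph{Step 1.} Take $K=[0,n]^d\cap\Zd$ and $G=1$. By \eqref{sum} and \eqref{levels},
\[
\E{\max_{t\in K}Z(t)}=\sum_{t\in K}\E{\frac1{\cB_{K-t}(Y)}}.
\]
Put $b=\E{1/\cB(Y)}$ and $b_m=\E{1/\cB_{[-m,m]^d\cap\Zd}(Y)}$ for a fixed $m\in\mathbb N$. All $(n+1)^d$ summands lie in $[b,1]$. Those with $t\in[m,n-m]^d$, which are all but $O(n^{d-1})$, are at most $b_m$. So every limit point of the sequence in \eqref{theta} lies in $[b,b_m]$. By bounded convergence $b_m\to b$ as $m\to\infty$. Hence the limit exists and \eqref{berman} holds.

\smallskip
From now on $K=\Zd$, so every denominator in \eqref{sum} is $\cB(Y)$.

\smallskip\noindent
\emph{Step 2.} Take $G(f)=f(0)/\cM(f)$. On $\{\cB(Y)<\infty\}$ we have $1<\cM(Y)<\infty$, and therefore $\sum_tG(B^tY)=\cS(Y)/\cM(Y)$. Since $G(Z/u)=G(Z)$ and $U\subset(0,\cM(Z))$, identity \eqref{sum} gives
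\begin{equation}\label{bound}
\E{\frac{\cS(Y)}{\cM(Y)\cB(Y)};\ \cB(Y)<\infty}=\E{\int_U\frac{Z(0)}{\cM(Z)}\,du}\le\E{Z(0)}=1.
\end{equation}
Thus $\cS(Y)<\infty$ almost surely on $\{\cB(Y)<\infty\}$. Together with the trivial bound $\cB\le\cS$, this proves \eqref{events}.

\smallskip\noindent
\emph{Step 3.} Take $G(f)=f(0)/\cS(f)$. Then $\sum_tG(B^tY)=\ind{\cS(Y)<\infty}$, so the left side of \eqref{sum} equals $\theta_X$ by \eqref{events} and \eqref{berman}. On the right, $G(Z/u)=G(Z)$ vanishes unless $\cS(Z)<\infty$, and in that case $U=(0,\cM(Z))$. Hence
\[
\theta_X=\E{Z(0)\frac{\cM(Z)}{\cS(Z)}}=\E{\frac{\cM(\Theta)}{\cS(\Theta)}},
\]
where the last equality follows from \eqref{tilt}. This is \eqref{ratio}.

The ratio $\cM(f)/\cS(f)$ is at most $1$, with equality exactly when $f$ has a single non-zero coordinate. As $\Theta(0)=1$, the characterisation of $\theta_X=1$ follows.

\smallskip\noindent
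\emph{Step 4.} Take $G(f)=\ind{\cI(f)=0,\ f(0)>1}$. By property $ii)$,
\[
G(B^{-j}Y)=\ind{\cI(Y)=j,\ Y(j)>1},\qquad j\in\Zd.
\]
By property $i)$, $\cI(Y)=j$ implies $Y(j)\ge1$. Also $\pk{Y(j)=1}=0$, because $R$ has a density and is independent of $\Theta$. Hence $\sum_tG(B^tY)=\ind{\cI(Y)\in\Zd}$ almost surely. By \eqref{fin} and \eqref{events}, this indicator is $1$ almost surely on $\{\cB(Y)<\infty\}$. So the left side of \eqref{sum} is again $\theta_X$, and
\[
\theta_X=\E{\int_0^{Z(0)}\ind{\cI(Z/u)=0,\ \cB(Z/u)<\infty}\,du}=\pk{\cI(Y)=0,\ \cB(Y)<\infty},
\]
by \eqref{site} with $t=0$. In view of \eqref{events}, this is \eqref{anchorY}.

For $0$-homogeneous $\cI$, the events in \eqref{anchorY} and \eqref{anchorT} coincide, since $Y=R\Theta$. Finally, $\cI_{fe}$ and $\cI_{fm}$ are finite only on summable paths. Thus \eqref{first} follows from \eqref{anchorY} for $\cI_{fe}$ and from \eqref{anchorT} for $\cI_{fm}$.\hfill$\Box$

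\bigskip
\noindent\textsc{Proof of Corollary \ref{zero}:}
By \eqref{ratio}, $\theta_X=0$ if and only if $p=\pk{\cS(\Theta)<\infty}$ vanishes. Taking $F(f)=\ind{\cS(f)<\infty}$ in \eqref{site} gives $p=\E{Z(t);\ \cS(Z)<\infty}$ for every $t\in\Zd$. So $p=0$ if and only if $Z$ vanishes identically almost surely on $\{\cS(Z)<\infty\}$.\hfill$\Box$

\end{document}
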